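# Estimation from a fixed number of paths in Gaussian continuous time moving average models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $N$ independent copies of $\int_0^t a(t-s)dW(s)$ on $[0,T]$, where $a$ is merely square integrable. What do the observations made after time $S$ tell about $a$ on $[0,S]$, when the rest of $a$ is unknown? We give an exact answer for all $N$, $S$ and $T$. They are worth a Dirac impulse of size $\sqrt{(N-1)(T-S)}$ added to the driving noise at time $0$, and nothing more. Two paths therefore suffice to estimate an arbitrary kernel, up to sign, with an exactly Gaussian error. Over the kernels with $\int_0^Sa^2\le R$, the minimax risk for $a^2$ on $[0,S]$ is equivalent to $2R^2/((N-1)T)$ as $T\to\infty$, for every $N\ge2$. With one path, no estimator is consistent, even among CARMA kernels.

**Keywords.** Continuous time moving average. Comparison of experiments. Exact distribution. Minimax risk. Schur algorithm.

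**MSC 2020.** 62G05, 62M09, 62B15.

## 1. Introduction

A sample of continuously recorded signals can be enlarged by adding records or by making them longer. We determine what the second option is worth in the continuous time moving average (CMA) model

$$X_i(t)=\int_0^t a(t-s)\,dW_i(s),\qquad t\in[0,T],\quad i=1,\dots,N, \tag{1}$$

where the $W_i$ are independent Brownian motions and $a$ is an unknown deterministic function.

Nonparametric estimation of $g=a^2$ in (1) was introduced by Comte and Genon-Catalot (2021), who build adaptive projection estimators. Their consistency results require $N\to\infty$. Some of their bounds contain a term $T/N$, which grows with the length of the records, and they leave open both the role of this ratio and the question of optimality. For one long path of the stationary model, Brockwell *et al.* (2013, Theorem 4.6) obtain a pointwise central limit theorem with variance $T^{-1}\int_0^ta^2$, for minimum phase CARMA kernels. Some restriction on the phase is unavoidable there, since a stationary Gaussian law only determines the modulus of the Fourier transform of $a$.

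In (1), the paths start from rest and are replicated. We keep $N$ fixed, choose $S<T$, and treat the values of $a$ on $(S,T]$ as a nuisance parameter. We show that the data can be transformed into the $\mathbb R^N$-valued process

$$Y(t)=\sqrt{(N-1)(T-S)}\;a(t)\,\theta+\int_0^t a(t-s)\,dB(s),\qquad t\in[0,S], \tag{2}$$

where $\theta$ is a random unit vector and $B$ is an independent Brownian motion (Theorem 1). We then prove that the transformation loses nothing in the minimax sense, whatever the loss function (Theorem 2). Neither statement is asymptotic. They yield the sharp minimax constant, in which $N-1$ replaces the factor $N$ suggested by the Fisher information (Theorem 3). For $N=1$, even pointwise consistency is impossible (Theorem 4). To our knowledge, no consistent estimator of a general kernel was previously available for any fixed $N$.

Several ingredients are borrowed. Recursion (3) below is a form of the generalized Schur algorithm (Kailath and Sayed (1995)), which Deneire and Slock (1999) use for blind identification of multichannel filters. The cross relations in Lemma 2 are standard in that field (Xu *et al.* (1995)). The induction in Proposition 2 is modelled on the reduction of random matrices by successive rotations (Dumitriu and Edelman (2002), Killip and Nenciu (2004)). The proof of Theorem 2 begins with the Hunt–Stein argument. Theorem 4 combines a noncanonical representation of Brownian motion, in the sense of Lévy (1956), with the insertion tolerance phenomenon for hyperbolic Gaussian zeros (Peres and Virág (2005), Holroyd and Soo (2013, Proposition 13)).

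Section 2 describes the transformation and the estimators. Section 3 establishes that the transformation is optimal, and Section 4 treats long records. Section 5 contains concluding remarks. The proofs are in Section 6, and the classical facts (F1)–(F6) that they use are stated in Section 7.

## 2. Reduction of the observations

### 2.1. Assumption and notation

We write $X=(X_1,\dots,X_N)^\top=a*dW$, where $*$ is convolution on $\mathbb R^+$. The norm of $\mathbb L^2([0,t])$ is $\|\cdot\|_t$ and that of $\mathbb L^2(\mathbb R^+)$ is $\|\cdot\|$. We set

$$G(t)=\|a\|_t^2,\qquad r=T-S,\qquad \rho=\sqrt{(N-1)r}.$$

A scalar or vector function $x$ *starts at $0$* if $\|x\|_t>0$ for all $t>0$. Let $\mathcal A_t$ be the set of real functions in $\mathbb L^2([0,t])$ that start at $0$. Our only assumption is:

- **[A]** The kernel $a$ belongs to $\mathcal A_T$.

**Remark 1.** Starting at $0$ is a normalization. The stochastic Fubini theorem gives $\mathbf 1*X=a*W$, so by (F2) the supports of $X$ and $a$ a.s. begin at the same time. A delay is thus observed, and can be removed by moving the time origin.

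**Example 1.** Assumption [A] covers all CARMA kernels, minimum phase or not, and the fractional kernels $t^d\tilde a(t)$ with $\tilde a$ continuous and $\tilde a(0)\neq0$, for every $d>-1/2$. It also covers kernels that are unbounded on every interval.

### 2.2. The algorithm

Let $\Delta=r/n$. We identify a sequence $(x_j)_{j\ge0}$ in $\mathbb R^N$ with the step function equal to $x_j$ on $[j\Delta,(j+1)\Delta)$. Given an input $x^0$, define for $k=0,\dots,n-1$

$$x^{k+1}_j=\Pi_k\,x^k_j+(I-\Pi_k)\,x^k_{j+1},\qquad j\ge0, \tag{3}$$

where $\Pi_k$ is the orthogonal projector on the line spanned by $x_0^k$ (on the first axis if $x_0^k=0$). Each step keeps the component along the first vector and advances the other $N-1$ components by $\Delta$. The output is $x^n$.

**Proposition 1.** *Let $x\in\mathbb L^2_{loc}(\mathbb R^+;\mathbb R^N)$ start at $0$ and let $r>0$. There is a function $\Phi_rx\in \mathbb L^2_{loc}$ such that, for every $S>0$, whenever the inputs converge to $x$ in $\mathbb L^2([0,r+S])$ as $n\to\infty$, the outputs converge to $\Phi_rx$ in $\mathbb L^2([0,S])$.*

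Taking cell averages as inputs shows that $Y:=(\Phi_rX)|_{[0,S]}$ is a Borel function of the observations. Since $X$ is mean square continuous, the outputs computed from the samples $X(j\Delta)$ also converge to $Y$, in probability.

### 2.3. Exact laws and risks

The map $\Phi_r$ turns a Brownian motion started at the origin into one started on a sphere.

**Proposition 2.** *For every $r>0$, $\Phi_rW=\sqrt{(N-1)r}\,\theta+B$, where $B$ is a standard Brownian motion in $\mathbb R^N$ and $\theta$ is an independent unit vector. For $N\ge2$, $\theta$ is uniform on the sphere.*

As $\Phi_r$ commutes with scalar convolutions, this leads to our first main result.

**Theorem 1.** *Assume [A]. For all $N\ge1$ and $0<S<T$, the statistic $Y$ satisfies (2), with $\theta$ and $B$ given by Proposition 2. If $N\ge2$, then almost surely*

$$\theta\theta^\top=\lim_{k\to\infty}\ \|Y\|_{2^{-k}}^{-2}\int_0^{2^{-k}}Y(t)Y(t)^\top dt. \tag{4}$$

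For $N\ge2$, formula (4) provides a statistic $\hat\theta$ equal to $\pm\theta$. We set, on $[0,S]$,

$$\hat a=\frac{\hat\theta^\top Y}{\rho},\qquad \hat g=\hat a^2-\frac{|Y|^2-(\hat\theta^\top Y)^2}{(N-1)\rho^2}.$$

**Corollary 1.** *Assume [A] and $N\ge2$. Up to a global sign, $\hat a=a+\rho^{-1}X'$, where $X'$ has the law of $X_1$ on $[0,S]$. For each $x>0$, with probability at least $1-e^{-x}$,*

$$\min_\pm\|\hat a\mp a\|_S\le (1+\sqrt{2x})\sqrt{\frac{S}{(N-1)(T-S)}}\;\|a\|_S. \tag{5}$$

*Moreover, $\mathbb E\hat g(t)=g(t)$ for almost every $t\le S$, and*

$$\mathbb E\|\hat g-g\|_S^2=\frac{2G^2(S)}{(N-1)(T-S)}+\frac{2N}{(N-1)^3(T-S)^2}\int_0^SG^2(t)\,dt. \tag{6}$$

There is no bias term and no dimension to select. If $a\in\mathbb L^2(\mathbb R^+)$, we may take $S=T/2$ and extend $\hat g$ by zero. Then (6) gives

$$\mathbb E\|\hat g-g\|^2\le\frac{12\,\|a\|^4}{(N-1)T}+\int_{T/2}^{\infty}g^2(t)\,dt .$$

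This may be compared with bound (16) of Comte and Genon-Catalot (2021), where a term $T/N$ competes with the tail integral. Here both terms decrease with $T$. If $g\in\mathbb L^1\cap\mathbb L^2$, which is their assumption [H0], both tend to zero already for $N=2$.

## 3. Optimality of the reduction

Let $P_a$ be the law of $X$ on $[0,T]$. By Theorem 1, the law of $Y$ depends only on $b=a|_{[0,S]}$, and we denote it by $Q_b$. The set $\mathcal A_S$ is partitioned into the classes

$$\mathcal C(b)=\{\pm(b+h*b):\ h\in\mathbb L^2([0,S])\}.$$

For instance, if $b$ is $C^1$ and $b(0)\ne0$, then $\mathcal C(b)$ consists of all absolutely continuous kernels with square integrable derivative and the same value of $g(0)$.

A *rule* is a randomized decision procedure, that is, a Markov kernel from the observations to a compact metric space $D$.

**Theorem 2.** *Let $N\ge1$ and $0<S<T$. Let $\mathcal B$ be one class or, if $N\ge2$, any countable union of classes. For every rule $\phi$ based on $X$, there is a rule $\psi$ based on $Y$ such that*

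$$\mathbb E_b\,L(\psi(Y))\le\sup\big\{\mathbb E_a\,L(\phi(X)):\ a\in\mathcal A_T,\ a=b\text{ on }[0,S]\big\}$$

*for all $b\in\mathcal B$ and all lower semicontinuous $L:D\to[0,\infty]$.*

The loss $L$ may of course depend on $b$. Conversely, a rule based on $Y$ is a rule based on $X$ whose risk does not depend on the nuisance parameter. Hence **in every such decision problem about $a|_{[0,S]}\in\mathcal B$, the models (1) and (2) have exactly the same minimax risk.**

For $N\ge2$, the proof shows that distinct classes carry mutually singular laws. The theorem therefore covers every dominated submodel of $(Q_b)$, and in particular every countable set of kernels. For $N=1$, recursion (3) does nothing and $Y=X|_{[0,S]}$. The theorem then says that the whole record after time $S$ is useless.

## 4. Rates of convergence

### 4.1. Two paths or more

Fix $S,R>0$ and consider the minimax risk over all estimators $\tilde g$ based on (1):

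$$\mathcal R(N,T)=\inf_{\tilde g}\ \sup_{a\in\mathcal A_T,\ G(S)\le R}\mathbb E_a\|\tilde g-g\|_S^2 .$$

**Theorem 3.** *Uniformly in $N\ge2$,*

$$\lim_{T\to\infty}(N-1)\,T\,\mathcal R(N,T)=2R^2. \tag{7}$$

*The limit is unchanged if the supremum is restricted to $C^\infty$ kernels. The lower bound is also local: for all $b\in\mathcal A_S$ and $\varepsilon>0$,*

$$\liminf_{T\to\infty}\ \inf_{N\ge2}\ (N-1)\,T\,\inf_{\tilde g}\sup_{a\in\mathcal A_T,\ \|a-b\|_S\le\varepsilon}\mathbb E_a\|\tilde g-g\|_S^2\ \ge\ 2\|b\|_S^4. \tag{8}$$

By (6), $\hat g$ attains the constant in (7). Along a submodel $u\mapsto a+u\,h*a$, the Fisher information of (1) at $u=0$ is $N\int_0^T(T-t)h^2(t)dt$. Fixed parametric submodels thus point to the value $2R^2/(NT)$. Theorem 3 shows that leaving the kernel unrestricted costs exactly one path. For $N=2$, it doubles the risk.

### 4.2. One path

Let $N=1$, and let $P_a^\infty$ be the law of the path on all of $\mathbb R^+$. For $\lambda>0$, set $\epsilon_\lambda(t)=e^{-\lambda t}$ and $a_\lambda=a-2\lambda\,\epsilon_\lambda*a$.

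**Theorem 4.** *Let $a\in\mathbb L^2_{loc}$ start at $0$. Every $P_a^\infty$-null event is $P_{a_\lambda}^\infty$-null for Lebesgue almost every $\lambda$. Consequently, if estimators $\tilde g_T$ are consistent in $\mathbb L^1([0,S])$ at $a$ as $T\to\infty$, then they are inconsistent at $a_\lambda$ for almost every $\lambda$.*

**Example 1 (continued).** For the Ornstein–Uhlenbeck kernel $a=\epsilon_1$, $a_\lambda$ is the CARMA$(2,1)$ kernel with Laplace transform $(s-\lambda)/((s+\lambda)(s+1))$. No estimator is consistent over this family together with $a$, although $g$ is identifiable through $\mathbb EX^2(t)=G(t)$. With a second path, the risk of $\hat g$ is $O(1/T)$, uniformly in $\lambda$.

## 5. Concluding remarks

For inference on an initial part of the kernel, model (1) reduces exactly to the signal plus noise model (2). Long records give consistency over all kernels if and only if $N\ge2$.

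Three points are not settled here. The lower bound in Theorem 3 places no constraint on $a$ after time $S$, so the sharp constant over a ball of $\mathbb L^2(\mathbb R^+)$ might be smaller. Theorem 2 does not assert that a single measurable rule serves uncountably many classes at once. Finally, Proposition 1 gives no rate in the sampling step, and we have not studied the algorithm numerically.

## 6. Proofs

### 6.1. Proofs of Section 2

Matrices with entries in $H^\infty$ act on $\mathbb L^2_{loc}$ as described in (F1). Let $\mathcal U_r$ be the set of entire $N\times N$ matrix functions $U$, real on the real axis, such that

$$U(0)=I,\qquad U(-s)^\top U(s)=I,\qquad\det U(s)=e^{-rs},\qquad \|U(s)\|\le1\ \text{ for }\operatorname{Re}s\ge0 .$$

For $U\in\mathcal U_r$, the adjugate $V=e^{-rs}U^{-1}$ has entries in $H^\infty$ and is unitary on the imaginary axis. It is therefore an isometry of $\mathbb L^2(\mathbb R^+;\mathbb R^N)$.

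**Lemma 1.** *Let $x$ start at $0$, and let $U\in\mathcal U_r$ satisfy $Ux=0$ on $[0,r]$.*

*(i) If a row $u$ with entries in $H^\infty$ satisfies $ux=0$ on $[0,r]$, then $uU^{-1}$ has entries in $H^\infty$.*

*(ii) No other element of $\mathcal U_r$ annihilates $x$ on $[0,r]$.*

**Proof of Lemma 1.** (i) Let $M$ be the matrix $U$ with its $j$th row replaced by $u$. By Cramer's rule, $(uU^{-1})_j=e^{rs}\det M$. Since $Mx=0$ on $[0,r]$, multiplication by the adjugate of $M$ gives $(\det M)x=0$ on $[0,r]$. For any scalar $f\in\mathbb L^2(\mathbb R^+)$, it follows that $((\det M)f)*x=0$ on $[0,r]$. By (F2), $(\det M)f=0$ on $[0,r]$. Hence $e^{rs}\det M\in H^\infty$ by (F1).

(ii) Let $U'$ be another such element and $C=U'U^{-1}$. By (i), the entire functions $C$ and $C^{-1}$ are bounded on the right half-plane. As $C(-s)=(C(s)^{-1})^\top$, $C$ is bounded on $\mathbb C$. Liouville's theorem gives $C=C(0)=I$. □

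**Proof of Proposition 1.** Set $E_k(s)=e^{-s\Delta}\Pi_k+I-\Pi_k$. Since $(I-\Pi_k)x_0^k=0$, recursion (3) reads $E_kx^k=e^{-s\Delta}x^{k+1}$. Thus

$$U^{(n)}x^0=e^{-rs}x^n,\qquad\text{where } U^{(n)}=E_{n-1}\cdots E_0\in\mathcal U_r .$$

We have $\|U^{(n)}(s)\|\le e^{r|s|}$. By Montel's theorem, every subsequence has a further subsequence converging locally uniformly to some $U\in\mathcal U_r$. Along it, the operators converge strongly on $\mathbb L^2(\mathbb R^+)$, by Plancherel's formula and dominated convergence. They are contractions of $\mathbb L^2([0,r+S])$, so $U^{(n)}x^0\to Ux$ in this space. In particular, $Ux=0$ on $[0,r]$.

By Lemma 1(ii), $U$ depends only on $x|_{[0,r]}$. We denote it by $U_r[x]$. The whole sequence $U^{(n)}$ therefore converges to $U_r[x]$, and the outputs converge to

$$\Phi_rx(t):=(U_r[x]\,x)(r+t).\qquad\square$$

We record the properties of this construction. Let $f$ be a scalar function starting at $0$, let $O$ be an orthogonal matrix, and put $\gamma_hx=x+h*x$ for scalar $h\in\mathbb L^2_{loc}$. The function $f*x$ starts at $0$ by (F2). So does $\gamma_hx$, because $\gamma_h$ is invertible on each $\mathbb L^2([0,t])$. Uniqueness in Lemma 1 gives

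$$U_r[f*x]=U_r[\gamma_hx]=U_r[x],\qquad \Phi_r(f*x)=f*\Phi_rx,\qquad\Phi_r\gamma_hx=\gamma_h\Phi_rx, \tag{9}$$

$$U_r[Ox]=OU_r[x]O^\top,\qquad\Phi_r(Ox)=O\Phi_rx. \tag{10}$$

If $V_r[x]$ is the adjugate of $U_r[x]$, then

$$x=V_r[x]\,\Phi_rx,\qquad U_{r+r'}[x]=U_{r'}[\Phi_rx]\,U_r[x],\qquad\Phi_{r+r'}x=\Phi_{r'}\Phi_rx. \tag{11}$$

The first identity follows from $VU=e^{-rs}I$ and shows that $\Phi_rx$ starts at $0$. The other two follow again from uniqueness.

**Proof of Proposition 2.** We prove in addition that $B$ is independent of the pair $(U_r[W],\theta)$.

Take the input $x_j^0=W((j+1)\Delta)$, and put $d_j^k=x_j^k-x_{j-1}^k$ for $j\ge1$. Then (3) becomes

$$x_0^{k+1}=x_0^k+(I-\Pi_k)d_1^k,\qquad d_j^{k+1}=\Pi_kd_j^k+(I-\Pi_k)d_{j+1}^k. \tag{12}$$

We claim that the $(d_j^k)_{j\ge1}$ are i.i.d. $\mathcal N(0,\Delta I)$ and independent of $\mathcal H_k=\sigma(x_0^0,\dots,x_0^k)$. This holds for $k=0$. Suppose it holds for $k$. Given $\mathcal H_k$, the Gaussian vectors $\Pi_kd_j^k$ and $(I-\Pi_k)d_j^k$, $j\ge1$, are all independent, and each occurs exactly once in (12). The claim follows for $k+1$.

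The increment $(I-\Pi_k)d_1^k$ is orthogonal to $x_0^k$. Its squared norm has law $\Delta\chi^2_{N-1}$ and is independent of $\mathcal H_k$. Hence $|x_0^n|^2$ has law $\Delta\chi^2_{N+n(N-1)}$ and converges in probability to $(N-1)r$.

The output is thus $x_0^n+B^{(n)}$, where $B^{(n)}$ is distributed as a Brownian motion sampled on the grid and is independent of $(U^{(n)},x_0^n)$. These pairs form a tight sequence. Along a subsequence, $(U^{(n)},x_0^n,B^{(n)})$ converges in law to a triple $(U,z,B)$, where $|z|^2=(N-1)r$ and $B$ is a Brownian motion independent of $(U,z)$.

On the other hand, $(U^{(n)},x^n)$ converges a.s. to $(U_r[W],\Phi_rW)$ by the previous proof. This pair therefore has the law of $(U,z+B)$. Since $z$ and $B$ are Borel functions of $z+B$, the decomposition follows. For $N\ge2$, the uniformity of $\theta$ comes from (10). For $N=1$, we take $\theta=1$. □

**Proof of Theorem 1.** Extend $a$ by zero. From $\mathbf 1*X=a*W$ and (F2), $X$ starts at $0$ almost surely. By (9),

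$$U_r[X]=U_r[W],\qquad \mathbf 1*\Phi_rX=a*\Phi_rW. \tag{13}$$

The last term equals $a*(\rho\theta+B)=\mathbf 1*(\rho a\theta+a*dB)$, which proves (2).

Next, $\mathbb E\|a*dB\|_t^2=N\int_0^tG\le NtG(t)$. The ratios $\|a*dB\|^2_{2^{-k}}/\|a\|^2_{2^{-k}}$ have summable expectations, so they tend to $0$ almost surely. As $\rho>0$ for $N\ge2$, this gives (4). □

**Proof of Corollary 1.** Condition on $\theta$, and take an orthonormal basis with first vector $\theta$. The coordinates $X_1',\dots,X_N'$ of $a*dB$ are independent copies of $X_1$, and $\theta^\top Y/\rho=a+X_1'/\rho$. Both $\mathbb E\|X_1'\|_S$ and the norm of convolution by $a$ on $\mathbb L^2([0,S])$ are at most $\sqrt S\|a\|_S$. The Gaussian concentration inequality gives (5). Finally,

$$\hat g-g=\frac{2aX_1'}{\rho}+\frac1{\rho^2}\Big(X_1'^2-\frac1{N-1}\sum_{i\ge2}X_i'^2\Big).$$

At time $t$, the two terms are centered and uncorrelated, with variances $4g(t)G(t)/\rho^2$ and $2NG^2(t)/((N-1)\rho^4)$. Integration gives (6). □

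### 6.2. Proof of Theorem 2

The operators $\gamma_h$, $h\in\mathbb L^2([0,T])$, form a commutative group $\mathcal G$ acting on $\mathbb L^2([0,T];\mathbb R^N)$. Let $\mathcal G_S$ be the subgroup for which $h$ is $C^\infty$ and vanishes on $[0,S]$. The main task is to identify the functions of the data that are invariant under $\mathcal G_S$. We need two lemmas.

**Lemma 2.** *Let $x$ start at $0$, let $U=U_T[x]$ and $0<\tau<T$. Put*

$$M_\tau=\{m\in\mathbb L^2([0,T];\mathbb R^N):\ Um=0\text{ on }[0,T],\ m=0\text{ on }[0,\tau]\}.$$

*The functions $f*x$, with $f\in\mathbb L^2([0,T])$ vanishing on $[0,\tau]$, form a dense subspace of $M_\tau$.*

**Proof of Lemma 2.** These functions clearly belong to $M_\tau$. Let $\tilde x_i\in H^\infty$ be the Laplace transform of $x_i\mathbf 1_{[0,T]}$. For $i\neq j$, consider the row with $\tilde x_i$ in position $j$, $-\tilde x_j$ in position $i$ and zeros elsewhere. It annihilates $x$ on $[0,T]$. By Lemma 1(i), it is the product of a row in $H^\infty$ with $U$. Every $m\in M_\tau$ therefore satisfies

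$$x_i*m_j=x_j*m_i\quad\text{on }[0,T].$$

Let $v\in\mathbb L^2([0,T];\mathbb R^N)$ be orthogonal to all the functions $f*x$ of the statement. Put $\check v(t)=v(T-t)$ and $p=\sum_i\check v_i*x_i$. Since $\langle v,f*x\rangle=(f*p)(T)$, the function $p$ vanishes on $[0,T-\tau]$.

For $m\in M_\tau$, put $q=\sum_i\check v_i*m_i$. Then $q*x_j=p*m_j=0$ on $[0,T]$ for every $j$. By (F2), the continuous function $q$ vanishes on $[0,T]$. Thus $\langle v,m\rangle=q(T)=0$. □

**Lemma 3.** *Let $F$ be a bounded Borel function on $\mathbb L^2([0,T];\mathbb R^N)$ such that $F(\gamma W)=F(W)$ a.s. for each $\gamma\in\mathcal G_S$. Then $F(W)$ is a.s. equal to a Borel function of $(U_r[W],(\Phi_rW)|_{[0,S]})$.*

**Proof of Lemma 3.** Apply Proposition 2 with $T$ in place of $r$. It gives $\Phi_TW=z+B$, where $z=(\Phi_TW)(0)$ and $B$ is a Brownian motion independent of $Z=(U_T[W],z)$. With $V=V_T[W]$, identity (11) reads

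$$W=V(z\mathbf 1)+VB. \tag{14}$$

The variable $Z$ is a Borel function of $W|_{[0,T+1]}$. By (9), it is unchanged when $W$ is replaced by $\gamma_hW$, with $h$ extended by zero. Let $\mathcal I_t$ be generated by $Z$, $W|_{[0,t]}$ and the null sets.

*Step 1. If $F(W)$ is $\mathcal I_t$-measurable for some $t\in(S,T]$, then it is $\mathcal I_\tau$-measurable for $\tau=\max(S,t/2)$.*

Write $F(W)=F_t(Z,W|_{[0,t]})$ almost surely. Let $h$ run through a countable family of smooth functions that vanish on $[0,\tau]$ and whose derivatives are dense in $\mathbb L^2([\tau,T])$. By (F4), the same representation of $F$ holds a.s. at $\gamma_hW$. Invariance then gives, almost surely,

$$F_t(Z,W|_{[0,t]}+k_h)=F_t(Z,W|_{[0,t]}),\qquad k_h=(h*W)|_{[0,t]}. \tag{15}$$

The shift $k_h$ only involves $W$ on $[0,t-\tau]\subset[0,\tau]$. It is thus $\mathcal I_\tau$-measurable.

By (14) and (F3a), the conditional law $\mu$ of $W|_{[0,t]}$ given $\mathcal I_\tau$ is Gaussian. Its Cameron–Martin space is

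$$\{(\mathbf 1*m)|_{[0,t]}:\ m\in V\mathbb L^2(\mathbb R^+;\mathbb R^N),\ m=0\text{ on }[0,\tau]\},$$

and the norm of such an element is at most $\|m\|$, because $V$ is an isometry.

Since $U_T[W]V=VU_T[W]=e^{-Ts}I$, a function $m\in\mathbb L^2(\mathbb R^+;\mathbb R^N)$ lies in the range of $V$ if and only if $U_T[W]m=0$ on $[0,T]$. This condition only involves $m|_{[0,T]}$. Hence $m\mapsto(\mathbf 1*m)|_{[0,t]}$ maps $M_\tau$ (for $x=W$) continuously onto the Cameron–Martin space.

Now $h*W=\mathbf 1*(h'*W)$. By Lemma 2, the shifts $k_h$ are dense in the Cameron–Martin space. By (15) and (F3b), $F_t(Z,\cdot)$ is $\mu$-a.e. constant, almost surely. This proves Step 1.

*Step 2. Conclusion.* Starting from $t=T$, finitely many applications of Step 1 show that $F(W)$ is $\mathcal I_S$-measurable.

Put $\Gamma=\Phi_rW$, and let $\mathcal F_t$ be generated by $U_r[W]$, $\Gamma|_{[0,t]}$ and the null sets. By the proof of Proposition 2, this is an augmented Brownian filtration with an independent initial $\sigma$-field, so it is right-continuous. By (11),

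$$W=V_r[W]\,\Gamma,\qquad U_T[W]=U_S[\Gamma]\,U_r[W],\qquad z=(\Phi_S\Gamma)(0).$$

The first two identities show that $W|_{[0,S]}$ and $U_T[W]$ are $\mathcal F_S$-measurable. The third shows that $z$ is $\mathcal F_{S+\delta}$-measurable for every $\delta>0$. Therefore $\mathcal I_S\subset\mathcal F_S$. □

We now prove the theorem. Suppose first that $\mathcal B=\mathcal C(b_0)$, and let $a_0\in\mathcal A_T$ be any extension of $b_0$.

Define $Jw$ as the solution $x\in\mathbb L^2$ of $\mathbf 1*x=a_0*w$ when it exists, and $Jw=0$ otherwise. The map $J$ is Borel by (F6), and it commutes with $\mathcal G$. For $\gamma\in\mathcal G$, the variable $\gamma JW=J\gamma W$ has law $P_{\gamma a_0}$. By (F4), all these laws are equivalent.

*An invariant rule.* Let $\mathcal K$ be the closed convex hull of $\{\phi\circ\gamma:\gamma\in\mathcal G_S\}$ in the compact set of rules (F5) associated with $P_{a_0}$. By equivalence of the laws, $\mathcal G_S$ acts on $\mathcal K$ by commuting continuous affine maps. There is thus a common fixed point $\bar\phi$. For $a\in\mathcal Ga_0$, the risk under $P_a$ is an affine and lower semicontinuous function of the rule. Hence

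$$\mathbb E_aL(\bar\phi(X))\le\sup_{\gamma\in\mathcal G_S}\mathbb E_{\gamma a}L(\phi(X)). \tag{16}$$

Each kernel $\gamma a$ on the right coincides with $a$ on $[0,S]$.

*The rule depends only on $(U_r[X],Y)$.* Apply Lemma 3 to $F(w)=\int f(y)\bar\phi(Jw,dy)$, for $f$ in a countable dense subset of $C(D)$. Convolution by $a_0$ is injective on $\mathbb L^2([0,S])$ by (F2). So, by (13) and (F6), $(\Phi_rW)|_{[0,S]}$ is a Borel function of $Y$ under $P_{a_0}$, and $U_r[W]=U_r[X]$. There is therefore a Markov kernel $\chi$ such that $\bar\phi(X)=\chi(U_r[X],Y)$, $P_{a_0}$-almost surely. By equivalence, this also holds $P_a$-a.s. for every $a\in\mathcal Ga_0$.

*Removal of $U_r[X]$.* If $N=1$, $U_r[X]=e^{-rs}$ is deterministic. Let $N\ge2$. By (10) with $O=-I$, the pairs $(U_r[W],\theta)$ and $(U_r[W],-\theta)$ have the same law, and they are independent of $B$. The conditional law of $U_r[X]=U_r[W]$ given $(\theta,B)$ is thus a kernel $\kappa(\theta\theta^\top,\cdot)$ that does not depend on $a$. By (2) and (4), it is also the conditional law given $Y$. The rule

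$$\psi(Y)=\int\chi(U,Y)\,\kappa(\theta\theta^\top,dU)$$

has the same risk as $\bar\phi$ at each $a\in\mathcal Ga_0$. Up to sign, which does not affect the laws, every $b\in\mathcal C(b_0)$ is the restriction of such an $a$. Inequality (16) proves the theorem for one class.

*Countably many classes.* Let $N\ge2$. Within a class the laws $Q_b$ are equivalent, being images of equivalent laws. Given $\theta=v$, $Y$ has a Gaussian law $\mu_{b,v}$ with mean $\rho bv$ and Cameron–Martin space $b*\mathbb L^2([0,S];\mathbb R^N)$. If $\mu_{b,v}$ and $\mu_{b',\pm v}$ are not mutually singular, then (F3c) gives $\pm b'-b\in b*\mathbb L^2$, so that $b'\in\mathcal C(b)$.

For $b'\notin\mathcal C(b)$, the conditional laws of $Y$ given the statistic $\theta\theta^\top$ are therefore mutually singular, and so are $Q_b$ and $Q_{b'}$. Countably many classes are then carried by disjoint Borel sets. On each set we use the rule built for that class. □

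### 6.3. Proof of Theorem 3

The upper bound in (7) follows from (6). We prove (8).

Let $(e_j)$ be an orthonormal basis of $\mathbb L^2([0,S])$ made of polynomials. Fix $d$ and $K$. For $u\in\mathbb R^d$ with $|u|\le K$, put

$$h_u=\sum_{j\le d}u_je_j,\qquad b_u=b+\rho^{-1}h_u*b,\qquad Au=2b\,(h_u*b).$$

Since $|h_u*b|\le K\|b\|_S$, we have $Au\in\mathbb L^2([0,S])$ and $\|\rho(b_u^2-b^2)-Au\|_S\le c/\rho$, with $c=\sqrt SK^2\|b\|_S^2$. Moreover, $\|b_u-b\|_S\le\varepsilon$ for large $T$.

Let $D=\{Au:|u|\le K\}$, a compact convex set. Given $\tilde g$, let $\phi$ be the projection of $\rho(\tilde g-b^2)$ on $D$, with $\phi=0$ if this function is not square integrable. Whenever $a=b_u$ on $[0,S]$,

$$\|\phi-Au\|_S\le\rho\|\tilde g-g\|_S+c/\rho .$$

By Theorem 2, it is enough to bound $\sup_{|u|\le K}\mathbb E_{b_u}\|\psi(Y)-Au\|_S^2$ from below, over all $D$-valued rules $\psi$.

Under $Q_{b_u}$, we have $\mathbf 1*Y=b*(\rho\theta+\tilde B)$, where

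$$\tilde B=(\mathbf 1*h_u)\,\theta+B+\rho^{-1}h_u*B .$$

Thus $Y$ is a function of $(\theta,\tilde B)$, and this function does not involve $u$. By (F4), the relative entropy of $B+\rho^{-1}h_u*B$ with respect to $B$ on $[0,S]$ is at most $NSK^2/(2\rho^2)\le SK^2/r$. The loss is bounded, so by Pinsker's inequality, dropping the last term of $\tilde B$ changes the risks by $o(1)$, uniformly in $N$, $u$ and $\psi$.

In the resulting model, the statistic $(\int_0^Se_j\,\theta^\top d\tilde B)_{j\le d}$ is sufficient and has law $\mathcal N(u,I_d)$. The left side of (8) is therefore at least the minimax risk for estimating $Au$ in this Gaussian shift over $|u|\le K$. As $K\to\infty$, that risk tends to $\operatorname{tr}(A^*A)$, by the van Trees inequality. By Parseval's identity,

$$\operatorname{tr}(A^*A)=4\int_0^Sb^2(t)\sum_{j\le d}(e_j*b)^2(t)\,dt\ \xrightarrow[d\to\infty]{}\ 4\int_0^Sb^2(t)\|b\|_t^2\,dt=2\|b\|_S^4 .$$

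This proves (8).

For (7), take $b$ constant with $\|b\|_S^2<R$, choose $\varepsilon$ small, and let $\|b\|_S^2\uparrow R$. Choose $a_0$ constant in Section 6.2 and extend the $e_j$ as polynomials. Then all the kernels that this argument uses in (16) are $C^\infty$. □

### 6.4. Proof of Theorem 4

Put $W^\lambda=W-2\lambda\epsilon_\lambda*W$. As $a_\lambda*W=a*W^\lambda$, it suffices to show that a Wiener null set $E$ is null for the law of $W^\lambda$, for almost every $\lambda$.

The multiplier $(s-\lambda)/(s+\lambda)$ maps $\mathbb L^2(\mathbb R^+)$ isometrically onto $\epsilon_\lambda^\perp$. So $W^\lambda$ is centered Gaussian, with Cameron–Martin space $\{\mathbf 1*f:f\perp\epsilon_\lambda\}$ and norm $\|f\|$.

Let $k=\sqrt2\epsilon_1$, and write $W=W^0+\zeta\,\mathbf 1*k$, where $\zeta=\int k\,dW$ is standard normal and independent of $W^0$. Define

$$q(\lambda)=-\frac{\int_0^\infty\epsilon_\lambda\,dW^0}{\langle\epsilon_\lambda,k\rangle}=-\frac{\lambda\int_0^\infty e^{-\lambda t}W^0(t)\,dt}{\langle\epsilon_\lambda,k\rangle}.$$

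Almost surely, $q$ is real analytic on $(0,\infty)$. It is a.s. nonconstant, since $q(1)=0$ and $q(2)$ is a nondegenerate normal variable.

Fix $\lambda$ and change the probability by a density proportional to $\exp(-q(\lambda)^2/2)$. Then $W^0$ remains centered Gaussian, with Cameron–Martin space $\{\mathbf 1*f:f\perp k\}$ and squared norm

$$\|f\|^2+\frac{\langle f,\epsilon_\lambda\rangle^2}{\langle k,\epsilon_\lambda\rangle^2}=\Big\|f-\frac{\langle f,\epsilon_\lambda\rangle}{\langle k,\epsilon_\lambda\rangle}k\Big\|^2 .$$

The map inside the last norm is a bijection from $k^\perp$ onto $\epsilon_\lambda^\perp$. Under this equivalent probability, $W^0+q(\lambda)\mathbf 1*k$ therefore has the law of $W^\lambda$.

For almost every $W^0$, the set $\{y:W^0+y\,\mathbf 1*k\in E\}$ is Lebesgue null. So is its preimage under the nonconstant analytic function $q$. By Fubini's theorem, $\mathbb P(W^0+q(\lambda)\mathbf 1*k\in E)=0$ for almost every $\lambda$. This proves the first assertion.

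If $\tilde g_T$ is consistent at $a$, then $\tilde g_{T_n}\to a^2$ holds $P_a^\infty$-a.s. along a deterministic sequence $T_n\to\infty$. The same then holds $P_{a_\lambda}^\infty$-a.s. for almost every $\lambda$. It remains to check that $a_\lambda^2\ne a^2$ in $\mathbb L^1([0,S])$. With $y=\epsilon_\lambda*a$, we have $a=y'+\lambda y$ and $a_\lambda=y'-\lambda y$. Hence $\int_0^t(a^2-a_\lambda^2)=2\lambda y^2(t)$, which does not vanish identically on $[0,S]$. □

## 7. Appendix

**(F1) Causal multipliers.** Let $H^\infty$ be the algebra of bounded analytic functions on $\{\operatorname{Re}s>0\}$ that are real on the real axis. By the Paley–Wiener theorem, a matrix $M$ over $H^\infty$ acts on $\mathbb L^2(\mathbb R^+)$ by multiplication of Laplace transforms, and $\|Mx\|_t\le\sup_s\|M(s)\|\,\|x\|_t$ for all $t$. The action extends to $\mathbb L^2_{loc}$ and commutes with scalar convolutions. The function $e^{-rs}$ acts as the delay by $r$. If $M$ is scalar and $Mf=0$ on $[0,r]$ for all $f\in\mathbb L^2$, then $e^{rs}M$ is a multiplier of the Hardy space $H^2$, and so belongs to $H^\infty$.

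**(F2) Titchmarsh (1926).** For $f,x\in\mathbb L^1_{loc}(\mathbb R^+)$, $\inf\operatorname{supp}(f*x)=\inf\operatorname{supp}f+\inf\operatorname{supp}x$. In particular, if the vector function $x$ starts at $0$ and $f*x=0$ on $[0,t]$, then $f=0$ on $[0,t]$.

**(F3) Gaussian measures** (Bogachev (1998), Chapters 2 and 3).

- (a) Let $\xi$ be a white noise on a Hilbert space and let $A,A'$ be Hilbert–Schmidt operators. Given $A'\xi$, the vector $A\xi$ is Gaussian with Cameron–Martin space $A(\ker A')$. For $w\in\ker A'$, the norm of $Aw$ in that space is at most $\|w\|$.
- (b) A bounded Borel function that is a.e. invariant under each shift in a dense subset of the Cameron–Martin space is a.e. constant. Indeed, the corresponding Cameron–Martin densities are total in $\mathbb L^2$.
- (c) If two Gaussian measures are not mutually singular, they are equivalent, and the difference of their means lies in their common Cameron–Martin space (Feldman–Hájek).

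**(F4) Volterra perturbations** (Hitsuda (1968)). For $h\in\mathbb L^2([0,t])$, the law of $W+h*W$ on $[0,t]$ is equivalent to Wiener measure. This process has the adapted drift $h*dW$, so by Girsanov's theorem its relative entropy is at most $\frac12\mathbb E\|h*dW\|_t^2\le\frac12Nt\|h\|_t^2$.

**(F5) Compactness of rules** (see Strasser (1985)). Let $P$ be a probability on a Polish space and $D$ a compact metric space. The Markov kernels into $D$, modulo $P$-null sets, form a convex set. It is compact for the topology generated by the maps $\phi\mapsto\iint p(x)f(y)\phi(x,dy)P(dx)$, with $p\in\mathbb L^1(P)$ and $f\in C(D)$. By the Markov–Kakutani theorem, commuting continuous affine self-maps of a nonempty compact convex set have a common fixed point.

**(F6) Lusin–Souslin.** An injective Borel map between Polish spaces has a Borel range and a Borel inverse.
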